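\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Convergence of Penalty PALM for Group-Sparse Feedback Linear-Quadratic Optimal Control:\\ Elementary Approach}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Feng, Li and Ni for the proximal alternating linearized minimization (PALM) algorithm in group-sparse linear-quadratic (LQ) control. The theorem states that the iterates are bounded, have finite length and converge to a Karush-Kuhn-Tucker (KKT) point. Its original proof rests on a general convergence theory for nonconvex splitting and on the Kurdyka-{\L}ojasiewicz (KL) inequality for semi-algebraic functions. We use neither. An energy that dominates the objective gives boundedness at once and freezes the sparsity pattern. From then on, the algorithm is a subgradient iteration for a convex function, and its length is bounded by Euclidean geometry. The whole parameter range of the original theorem is covered.
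\end{abstract}

\section{Introduction}

In a distributed control system, each nonzero block of the feedback gain requires a communication link, so performance has to be weighed against the number of such blocks. Concretely, for the plant
\begin{equation*}
\dot x(t)=Ax(t)+B_2u(t)+B_1w(t),\qquad z(t)=Cx(t)+Du(t)
\end{equation*}
under the feedback $u(t)=Kx(t)$, the sparse feedback LQ problem (SF-LQ problem) asks for a stabilizing $K$ with small $\mathcal H_2$ cost and few nonzero blocks. In the distributed LQ problem with fixed communication topology (DFT-LQ problem), the zero entries of $K$ are prescribed.

Feng \textit{et al.} (2025) \cite{FLN} relax both problems to the form
\begin{equation}\label{problem}
\min_{W,P}~~F(W,P)\doteq f(W)+g(P)+H(W,P),
\end{equation}
where $f$ is convex, $g$ is a multiple of the group $\ell_0$-norm, and $H$ is a quadratic penalty. Their main result (Theorem 4 of \cite{FLN}, with the boundedness statement in Theorem 2) is that the PALM iterates for \eqref{problem} have finite length and converge to a KKT point. In this paper, we prove this result from first principles.

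\subsection{Related Works}

\noindent\textbf{1) Convergence via KL Property.}
Bolte \textit{et al.} (2014) \cite{BST} prove that bounded PALM sequences have finite length when the objective is a KL function. The primal-dual scheme called PALM in \cite{FLN} is that of Bo\c{t} \textit{et al.} (2019) \cite{BCN}, who analyze it through a regularized augmented Lagrangian $\Psi$ of six vector variables. Feng \textit{et al.} \cite{FLN} take from \cite{BCN} the descent of $\Psi$, the parameter rule and the vanishing of successive differences, and prove boundedness by a separate argument. They then verify that $\Psi$ is semi-algebraic, obtain the KL property from Bolte \textit{et al.} (2007) \cite{BDL}, and conclude by the convergence theorem of \cite{BCN}. We know of no other proof of their result.

\smallskip
\noindent\textbf{2) Support Identification.}
Blumensath and Davies (2008) \cite{BD} and Lu (2014) \cite{Lu} show that the support of iterative hard thresholding is eventually constant, after which the method solves a convex problem. Lemma \ref{support} below is their argument. For group $\ell_0$ problems, Li \textit{et al.} (2021) \cite{LBT} combine such a reduction with a KL assumption to obtain finite length.

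\smallskip
\noindent\textbf{3) Self-Contracted Sequences.}
Building on an idea of Manselli and Pucci (1991) \cite{MP}, Daniilidis \textit{et al.} (2015) \cite{DDDL} prove that bounded self-contracted curves in Euclidean space have finite length, and apply this to the proximal point algorithm. Gupta \textit{et al.} (2019) \cite{GBR} treat gradient descent. Closest to our argument, B\"ohm and Daniilidis (2020) \cite{BoD} show that convex proximal-gradient sequences are self-contracted, by testing the one-step inequality at a later iterate. Their result does not cover the present scheme, which has a multiplier update and whose one-step inequality carries an error term.

\subsection{Contributions}

The simplification has two aspects.

\smallskip
\noindent\textbf{1) Descent and Boundedness.}
We replace $\Psi$ by the augmented Lagrangian plus one squared residual. This energy lies above the objective $F$, which is coercive although $g$ and $H$ are not. Boundedness is then immediate.

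\smallskip
\noindent\textbf{2) Finite Length.}
Semi-algebraic geometry, the KL inequality and the study of the cluster set are replaced by two observations.
\begin{itemize}
\item Once the support is fixed, a linear function of the iterates moves by exact subgradients of a convex function (Lemma \ref{metric}).
\item The iterates at times $1,2,4,8,\dots$ become self-contracted when one scalar coordinate is appended to absorb the errors. The length of this sequence controls that of the whole sequence (Proposition \ref{criterion}).
\end{itemize}
The proof uses only textbook convex analysis; the one fact needed about self-contracted sequences is proved in the Appendix. It relies on the structure of \eqref{problem}, and does not replace \cite{BCN} for general nonconvex $f,g,H$.

\section{Preliminaries}

\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\delta_V$ for the indicator function of a set $V$. A vector $v$ belongs to the Fr\'echet subdifferential $\hat\partial\psi(x)$ if $\psi(x+h)\ge\psi(x)+\langle v,h\rangle+o(\|h\|)$. The limiting subdifferential $\partial\psi(x)$ contains $\hat\partial\psi(x)$, and both are the usual subdifferential when $\psi$ is convex. The letter $c$ denotes a positive constant that is independent of all iteration indices and may change from one occurrence to the next.

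\subsection{SF-LQ Formulation}

We recall the relaxation in Section 2 of \cite{FLN}, omitting the tildes used there for vectorized matrices. Let $(A_i,B_{2,i})$, $i=1,\dots,M$, be the vertices of the uncertainty polytope of the plant, let $R=\mathbf{blockdiag}(C^\top C,D^\top D)$, and put
\begin{equation*}
\mathscr C=\left\{\begin{bmatrix}X_1&X_2\\X_2^\top&X_3\end{bmatrix}\succeq0\colon
A_iX_1+X_1A_i^\top+B_{2,i}X_2^\top+X_2B_{2,i}^\top+B_1B_1^\top\preceq0,~i=1,\dots,M\right\}.
\end{equation*}
The vector $W$ stands for $\mathrm{vec}(X)$ with $X\in\mathscr C$. The coordinates of the vector $P$ are partitioned into groups $P^{(\ell)}$, one for each block of $K$. For $\gamma\ge0$ and $\rho>0$, the three terms of \eqref{problem} are
\begin{equation*}
f(W)=\langle\mathrm{vec}(R),W\rangle+\delta_{\mathrm{vec}(\mathscr C)}(W),\quad
g(P)=\gamma\,\#\{\ell\colon P^{(\ell)}\ne0\},\quad
H(W,P)=\frac\rho2\|\cA W+\cB P\|^2.
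\end{equation*}
Here $\cB=[\,0~~{-I}\,]^\top$, and the equation $\cA W+\cB P=0$ says that $X_1$ is block diagonal and $P=\mathrm{vec}(X_2^\top)$. Throughout, we assume the following part of Assumptions 1 and 3 of \cite{FLN}.

\begin{assumption}\label{ass}
$C^\top C\succ0$, $D^\top D\succ0$, and $\mathscr C$ is nonempty.
\end{assumption}

Then $f$ is proper, closed and convex. The trace of a positive semidefinite matrix is at least its Frobenius norm, so $f(W)\ge\lambda_{\min}(R)\|W\|$. A bound on $F$ therefore bounds $W$, and through $H$ it bounds $\|\cB P\|=\|P\|$. Thus
\begin{equation}\label{coercive}
F\ge0,\quad\text{and every sublevel set of $F$ is bounded.}
\end{equation}

\subsection{DFT-LQ Formulation}

Prescribing zero entries of the gain adds rows to $\cA$ and zero rows to $\cB$. We never use the form of $\cA$, so this case is included in what follows.

\section{Penalty Function Framework and PALM Algorithm}

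From an arbitrary initial point $(W_0,P_0,z_0,u_0)$, the algorithm of \cite{BCN,FLN} for problem \eqref{problem} computes
\begin{equation}\label{PALM}
\begin{aligned}
P_{n+1}&\in\operatorname*{argmin}_P\Big\{g(P)+\frac\mu2\big\|P-P_n+\mu^{-1}\nabla_PH(W_n,P_n)\big\|^2\Big\},\\
z_{n+1}&=\operatorname*{argmin}_z\Big\{f(z)+\frac\beta2\big\|z-W_n-\beta^{-1}u_n\big\|^2\Big\},\\
W_{n+1}&=W_n-\tau^{-1}\big(\nabla_WH(W_n,P_{n+1})+u_n+\beta(W_n-z_{n+1})\big),\\
u_{n+1}&=u_n+\sigma\beta(W_{n+1}-z_{n+1}).
\end{aligned}
\end{equation}
Any minimizer may be selected in the first line. With $\kappa_1=\rho\|\cA^\top\cA\|$, $\kappa_2=\rho\|\cB^\top\cB\|$ and $\kappa_3=\rho\|\cA^\top\cB\|$, the parameter selection criterion of \cite{FLN} is
\begin{equation}\label{para}
\begin{gathered}
0<\sigma<\frac1{24},\qquad
\beta>\frac{4\kappa_1}{1-24\sigma}\Big(4+3\sigma+\sqrt{24-168\sigma+9\sigma^2}\Big),\\
\mu>\kappa_2+\frac{16\kappa_3^2}{\sigma\beta},\qquad
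\max\Big\{\frac\beta2,\tau_-\Big\}<\tau<\tau_+,
\end{gathered}
\end{equation}
where
\begin{equation*}
\tau_\pm=\frac\beta{24\sigma}\Big(1-\frac{16\kappa_1}\beta\pm\sqrt\varsigma\Big),\qquad
\varsigma=1-\frac{32\kappa_1}\beta-\frac{128\kappa_1^2}{\beta^2}-\frac{24\kappa_1\sigma}\beta-24\sigma>0.
\end{equation*}
We assume \eqref{para} from now on, and use only the following consequences: $0<\sigma<1$, $2\kappa_1\le\beta\le2\tau$, and
\begin{equation*}
C_2\doteq\tau-\frac{\kappa_1+\beta}2-\frac{4\sigma\tau^2}\beta-\frac{8(\sigma\tau+\kappa_1)^2}{\sigma\beta}>0,\qquad
C_3\doteq\frac{\mu-\kappa_2}2-\frac{8\kappa_3^2}{\sigma\beta}>0.
\end{equation*}
For the positivity of $C_2$, expanding the square gives $C_2=\frac{12\sigma}\beta(\tau-\tau_-)(\tau_+-\tau)$. The others are read off from \eqref{para}.

\section{Convergence Analysis}

Let $T=\rho\cA^\top[\,\cA~~\cB\,]$, so that $\nabla_WH(x)=Tx$ for $x=(W,P)$. Then
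\begin{equation}\label{T}
\|T(a,b)\|\le\kappa_1\|a\|+\kappa_3\|b\|,\qquad \nabla H(a,0)=T^\top a.
\end{equation}
We observe the algorithm just after its two proximal steps. For $n\ge0$, denote
\begin{gather*}
x_n=(W_n,P_{n+1}),\qquad y_n=(z_{n+1},P_{n+1}),\\
(a_n,b_n)=x_{n+1}-x_n,\qquad d_n=W_n-z_{n+1},\qquad r_n=u_n+Tx_n.
\end{gather*}
The last two lines of \eqref{PALM} become
\begin{equation}\label{updates}
\tau a_n=-r_n-\beta d_n,\qquad u_{n+1}-u_n=\sigma\beta(a_n+d_n)=-\sigma\big(r_n+(\tau-\beta)a_n\big).
\end{equation}
With the augmented Lagrangian
\begin{equation*}
\cL(W,P,z,u)=f(z)+g(P)+H(W,P)+\langle u,W-z\rangle+\frac\beta2\|W-z\|^2,
\end{equation*}
define the energy $E_n$, which is finite, and the step size $\varepsilon_n\ge0$ by
\begin{equation*}
E_n=\cL(W_n,P_{n+1},z_{n+1},u_n)+\frac4\beta\|r_n\|^2,\qquad
\varepsilon_n^2=C_2\|a_n\|^2+C_3\|b_n\|^2+\frac{2\sigma}\beta\|r_n\|^2.
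\end{equation*}
By \eqref{updates},
\begin{equation}\label{small}
\|a_n\|+\|b_n\|+\|r_n\|+\|d_n\|+\|u_{n+1}-u_n\|\le c\,\varepsilon_n,
\end{equation}
so the task is to prove $\sum_n\varepsilon_n<\infty$.

\begin{remark}
The proof has three steps, which relate to earlier work as follows.
\begin{itemize}
\item \textbf{Step 1: Descent and Boundedness} (Lemma \ref{descent}, Theorem \ref{bounded}). Adding a squared stationarity residual to $\cL$ is an idea of Di Pillo and Grippo \cite{DG}, and bounding $\cL$ below by the objective is familiar from nonconvex ADMM \cite{WYZ}. The constants $C_2,C_3$ and the pattern of the descent estimate come from \cite{BCN}, where the recursion is written for differences of multipliers instead of $r_n$.
\item \textbf{Step 2: Reduction to a Convex Subgradient Iteration} (Lemmas \ref{support} and \ref{metric}). After fixing the support as in \cite{BD,Lu}, we pass to an auxiliary sequence, in the spirit of the one used for the heavy-ball method in \cite{GFJ}.
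\item \textbf{Step 3: Finite Length} (Proposition \ref{criterion}). We test the subgradient inequality at later iterates as in \cite{BoD}, and remove the resulting errors by dyadic sampling.
\end{itemize}
\end{remark}

\subsection{Descent and Boundedness}

\begin{lemma}\label{descent}
For all $n\ge0$,
\begin{equation}\label{energy}
\varepsilon_n^2\le E_n-E_{n+1},\qquad 0\le E_n-F(y_n)\le c\,\varepsilon_n^2.
\end{equation}
\end{lemma}

\begin{proof}
We follow $\cL$ through the updates of $W,u,P,z$, in this order, that lead from $E_n$ to $E_{n+1}$.
\begin{itemize}
\item The $W$-update is a gradient step of size $1/\tau$, and $\nabla_W\cL$ is $(\kappa_1+\beta)$-Lipschitz in $W$. It lowers $\cL$ by at least $(\tau-\frac{\kappa_1+\beta}2)\|a_n\|^2$.
\item The $u$-update raises $\cL$ by $\frac1{\sigma\beta}\|u_{n+1}-u_n\|^2$. By \eqref{updates} and $|\tau-\beta|\le\tau$, this is at most $\frac{2\sigma}\beta(\|r_n\|^2+\tau^2\|a_n\|^2)$.
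\item The $P$-update satisfies $g(P_{n+2})+\langle\nabla_PH(W_{n+1},P_{n+1}),b_n\rangle+\frac\mu2\|b_n\|^2\le g(P_{n+1})$. Hence it lowers $\cL$ by at least $\frac{\mu-\kappa_2}2\|b_n\|^2$.
\item The $z$-update minimizes $\cL$ in $z$, so it does not raise $\cL$.
\end{itemize}
Next, \eqref{updates} gives $r_{n+1}=(1-\sigma)r_n+\big[T(a_n,b_n)-\sigma(\tau-\beta)a_n\big]$. By the convexity of $\|\cdot\|^2$ and \eqref{T},
\begin{equation*}
\|r_{n+1}\|^2\le(1-\sigma)\|r_n\|^2+\frac2\sigma\Big((\sigma\tau+\kappa_1)^2\|a_n\|^2+\kappa_3^2\|b_n\|^2\Big).
\end{equation*}
Multiplying by $4/\beta$ and adding the four estimates above yields $E_{n+1}\le E_n-\varepsilon_n^2$.

For the second claim, expanding the quadratic $H(y_n)=H(x_n-(d_n,0))$ gives
\begin{equation*}
E_n-F(y_n)=\frac4\beta\|r_n\|^2+\langle r_n,d_n\rangle+\frac\beta2\|d_n\|^2-\frac\rho2\|\cA d_n\|^2.
\end{equation*}
This is at most $c\,\varepsilon_n^2$ by \eqref{small}, and at least $\frac1\beta\|r_n+\frac\beta2d_n\|^2$ because $\kappa_1\le\beta/2$.
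\end{proof}

\begin{theorem}\label{bounded}
The sequence $\{(W_n,P_n,z_n,u_n)\}_{n\ge0}$ is bounded, $E_n$ decreases to a limit $E_\infty\ge0$, and $\varepsilon_n\to0$.
\end{theorem}

\begin{proof}
By \eqref{energy}, $E_n$ is nonincreasing and $0\le F(y_n)\le E_n\le E_0$. Hence $E_n$ converges, $\varepsilon_n\to0$, and $y_n$ is bounded by \eqref{coercive}. By \eqref{small}, so are $W_n=z_{n+1}+d_n$ and $u_n=r_n-Tx_n$.
\end{proof}

\subsection{Reduction to a Convex Subgradient Iteration}

\begin{lemma}\label{support}
There are an index $N$ and a subspace $V$ such that, for all $n\ge N$,
\begin{equation}\label{normal}
P_n\in V,\qquad \mu b_n+\nabla_PH(W_{n+1},P_{n+1})\in V^\perp.
\end{equation}
Moreover, $g(P)=g(P_N)$ and $V^\perp\subseteq\hat\partial g(P)$ for every $P$ in the closure of $\{P_n\}_{n\ge N}$.
\end{lemma}

\begin{proof}
If $\gamma=0$, take $V$ to be the whole space. Let $\gamma>0$. The point $P_{n+2}$ minimizes $g+\frac\mu2\|\cdot-\varpi\|^2$ with $\varpi=P_{n+1}-\mu^{-1}\nabla_PH(W_{n+1},P_{n+1})$. Each nonzero group of $P_{n+2}$ equals the corresponding group of $\varpi$ and has norm at least $\sqrt{2\gamma/\mu}$; otherwise, replacing it by that group of $\varpi$, or by zero, would lower the value. Since $b_n\to0$, the set of nonzero groups of $P_n$ is constant from some index $N$ on. Let $V$ consist of the vectors supported on these groups. Then $P_{n+2}-\varpi\in V^\perp$, which gives \eqref{normal}.

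By the norm bound, every $P$ in the closure has the same nonzero groups. A small increment of $P$ either lies in $V$ and leaves $g$ unchanged, or raises $g$ by at least $\gamma$. Hence $V^\perp\subseteq\hat\partial g(P)$.
\end{proof}

Consequently, $F(y_n)=\varphi(y_n)$ for $n\ge N$, where $\varphi$ is the closed \emph{convex} function
\begin{equation*}
\varphi(W,P)=f(W)+\delta_V(P)+H(W,P)+g(P_N).
\end{equation*}

\begin{lemma}\label{metric}
There are a symmetric matrix $\cM\succ0$ and vectors $\xi_n$ such that, for all $n\ge N$,
\begin{equation}\label{subgradient}
\cM(\xi_n-\xi_{n+1})\in\big(\partial f(z_{n+1})\times V^\perp\big)+\nabla H(y_n)\subseteq\partial\varphi(y_n)
\end{equation}
and $\|\xi_n-y_n\|+\|\xi_{n+1}-y_n\|\le c\,\varepsilon_n$.
\end{lemma}

\begin{proof}
Put $\Lambda=\mathbf{blockdiag}(\tau I-\rho\cA^\top\cA,\,\mu I)$ and $\cM=\Lambda-\frac1{\sigma\beta}T^\top T$. By \eqref{T} and $\kappa_1\le\beta$,
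\begin{equation*}
\langle(a,b),\cM(a,b)\rangle\ge\Big(\tau-\kappa_1-\frac{2\kappa_1^2}{\sigma\beta}\Big)\|a\|^2+\Big(\mu-\frac{2\kappa_3^2}{\sigma\beta}\Big)\|b\|^2\ge C_2\|a\|^2+C_3\|b\|^2.
\end{equation*}
So $\cM\succ0$, and we may define $\xi_n$ by
\begin{equation*}
\cM\xi_n=\Lambda x_n+\frac1{\sigma\beta}T^\top u_n=\cM x_n+\frac1{\sigma\beta}T^\top r_n.
\end{equation*}
In view of \eqref{small}, the first expression gives $\|\xi_{n+1}-\xi_n\|\le c\,\varepsilon_n$ and the second gives $\|\xi_n-y_n\|\le c\,\varepsilon_n$.

By the $z$-update, $\partial f(z_{n+1})$ contains $u_n+\beta d_n$, which equals $-(\tau I-\rho\cA^\top\cA)a_n-\nabla_WH(W_{n+1},P_{n+1})$ by the $W$-update. Together with \eqref{normal}, this says
\begin{equation*}
-\Lambda(x_{n+1}-x_n)-\nabla H(W_{n+1},P_{n+1})\in\partial f(z_{n+1})\times V^\perp.
\end{equation*}
By \eqref{T} and the $u$-update, $\nabla H(W_{n+1},P_{n+1})=\nabla H(y_n)+\frac1{\sigma\beta}T^\top(u_{n+1}-u_n)$. Substituting this gives \eqref{subgradient}.
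\end{proof}

\subsection{Finite Length}

A sequence $\{q_j\}_{j\ge0}$ is \emph{self-contracted} if $\|q_{j+1}-q_i\|\le\|q_j-q_i\|$ whenever $i>j$.

\begin{lemma}[\cite{DDDL}]\label{contracted}
A bounded self-contracted sequence in a finite-dimensional Euclidean space satisfies $\sum_j\|q_{j+1}-q_j\|<\infty$.
\end{lemma}

\begin{proof}
A short proof is given in the Appendix.
\end{proof}

The next statement is independent of the algorithm; its symbols anticipate the application.

\begin{proposition}\label{criterion}
Let $\varphi$ be a proper convex function on a finite-dimensional Euclidean space, and let $\{y_n\}_{n\ge0}$, $\{\xi_n\}_{n\ge0}$ be sequences in that space, with $\{y_n\}$ bounded. Let $E_n\to0$ and $\varepsilon_n\ge0$ be real numbers. Suppose that, for all $n$,
\begin{align}
&\varepsilon_n^2\le E_n-E_{n+1},&&0\le E_n-\varphi(y_n)\le c\,\varepsilon_n^2,\label{h1}\\
&\xi_n-\xi_{n+1}\in\partial\varphi(y_n),&&\|\xi_n-y_n\|+\|\xi_{n+1}-y_n\|\le c\,\varepsilon_n.\label{h2}
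\end{align}
Then $E_n=O(1/n)$ and $\sum_n\varepsilon_n<\infty$.
\end{proposition}

\begin{proof}
For any $n$ and $m$, by \eqref{h2} and then \eqref{h1},
\begin{align*}
\|\xi_n-y_m\|^2-\|\xi_{n+1}-y_m\|^2
&=2\langle\xi_n-\xi_{n+1},y_n-y_m\rangle+\|\xi_n-y_n\|^2-\|\xi_{n+1}-y_n\|^2\\
&\ge2(E_n-E_m)-c\,\varepsilon_n^2.
\end{align*}
Sum over $k\le n<l$, using $E_n\ge E_l$ and $\sum_{n\ge k}\varepsilon_n^2\le E_k\le c\sqrt{E_k}$. Then replace $\xi_k,\xi_l$ by $y_k,y_l$. All the points are bounded, so this costs at most $c(\varepsilon_k+\varepsilon_l)\le c\sqrt{E_k}$. We obtain
\begin{equation}\label{three}
2(l-k)(E_l-E_m)+\|y_l-y_m\|^2\le\|y_k-y_m\|^2+c\sqrt{E_k}\qquad(k<l\le m).
\end{equation}
Taking $k=0$ and $m\to\infty$ shows that $E_l=O(1/l)$.

Hence, for $k=2^j$, the last term of \eqref{three} is at most $c_*^2\,2^{-j/2}$ with a fixed $c_*>0$. Append one coordinate:
\begin{equation*}
q_j=(y_{2^j},s_j),\qquad s_j=c_*\sum_{i\ge j}2^{-i/4}.
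\end{equation*}
For $i>j$ we have $(s_j-s_i)^2-(s_{j+1}-s_i)^2\ge(s_j-s_{j+1})^2=c_*^2\,2^{-j/2}$. So \eqref{three} with $(k,l,m)=(2^j,2^{j+1},2^i)$ gives
\begin{equation}\label{dyadic}
2^{j+1}(E_{2^{j+1}}-E_{2^i})+\|q_{j+1}-q_i\|^2\le\|q_j-q_i\|^2\qquad(i>j).
\end{equation}
The first term is nonnegative, so the bounded sequence $\{q_j\}$ is self-contracted. By the Cauchy-Schwarz inequality, \eqref{h1} and \eqref{dyadic} with $i=j+2$,
\begin{equation*}
\sum_{2^{j+1}\le n<2^{j+2}}\varepsilon_n\le\sqrt{2^{j+1}(E_{2^{j+1}}-E_{2^{j+2}})}\le\|q_j-q_{j+2}\|.
\end{equation*}
The right-hand side is summable in $j$ by Lemma \ref{contracted}.
\end{proof}

We can now prove Theorem 4 of \cite{FLN}.

\begin{theorem}\label{main}
Under Assumption \ref{ass} and criterion \eqref{para}, every sequence generated by \eqref{PALM} has the following properties:
\begin{itemize}
\item its length is finite, that is,
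\begin{equation*}
\sum_{n\ge0}\big(\|W_{n+1}-W_n\|+\|P_{n+1}-P_n\|+\|z_{n+1}-z_n\|+\|u_{n+1}-u_n\|\big)<\infty;
\end{equation*}
\item its limit $(W^*,P^*,z^*,u^*)$ is a KKT point of problem \eqref{problem}, that is,
\begin{equation*}
\begin{aligned}
&0=u^*+\rho\cA^\top(\cA W^*+\cB P^*),&\qquad&u^*\in\partial f(z^*),\\
&0\in\partial g(P^*)+\rho\cB^\top(\cA W^*+\cB P^*),&&z^*=W^*.
\end{aligned}
\end{equation*}
\end{itemize}
\end{theorem}

\begin{proof}
Use the inner product $\langle\cdot,\cM\cdot\rangle$, whose norm is equivalent to $\|\cdot\|$. In this inner product, \eqref{subgradient} says that $\xi_n-\xi_{n+1}$ is a subgradient of $\varphi$ at $y_n$. Discard the first $N$ terms, and subtract $E_\infty$ from $E_n$ and from $\varphi$. Lemma \ref{descent}, Theorem \ref{bounded} and Lemma \ref{metric} are then the hypotheses of Proposition \ref{criterion}, so $\sum_n\varepsilon_n<\infty$. Finite length follows from \eqref{small} and $z_{n+1}=W_n-d_n$.

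Since $r_n\to0$ and $d_n\to0$, the limit satisfies the two equations. Letting $n\to\infty$ in $u_n+\beta d_n\in\partial f(z_{n+1})$ gives $u^*\in\partial f(z^*)$, as $f$ is closed and convex. Finally, Lemma \ref{support} gives $-\nabla_PH(W^*,P^*)\in V^\perp\subseteq\partial g(P^*)$.
\end{proof}

\begin{remark}
The proof applies to every proper, closed, convex, nonnegative and coercive $f$. Convex functions need not have the KL property; see Section 4.3 of \cite{BDLM}. For $\gamma>0$, the proof also covers the variant in \cite{FLN} that adds to $g$ the indicator of a bound on the number of nonzero groups, since the replacements in the proof of Lemma \ref{support} never increase that number.
\end{remark}

\subsection{Convergence Rate}

Although the proof of Theorem \ref{main} is complete, we check that the same estimates recover the rates in Theorem 5 of \cite{FLN}, by the standard argument of Attouch and Bolte (2009) \cite{AB}. Those rates are expressed through the function
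\begin{equation*}
\Psi(W,P,z,u,W',u')=\cL(W,P,z,u)+\mathcal Q(W-W',u-u'),
\end{equation*}
where $\mathcal Q$ is a quadratic form whose coefficients do not matter here. Put $\mathbf X^*=(W^*,P^*,z^*,u^*,W^*,u^*)$. A number $\theta\in(0,1)$ is a {\L}ojasiewicz exponent of $\Psi$ at $\mathbf X^*$ if $|\Psi(\mathbf X)-\Psi(\mathbf X^*)|^\theta\le c\,\mathrm{dist}(0,\partial\Psi(\mathbf X))$ for $\mathbf X$ near $\mathbf X^*$. The existence of such an exponent is the subject of Lemma 5 of \cite{FLN}; we neither reprove nor use it.

\begin{theorem}\label{rate}
In the setting of Theorem \ref{main}, $F(z_n,P_n)-F(W^*,P^*)=O(1/n)$. If $\theta$ is a {\L}ojasiewicz exponent of $\Psi$ at $\mathbf X^*$, then the distance from $(W_n,P_n,z_n,u_n)$ to its limit is
\begin{itemize}
\item $O(\lambda^n)$ for some $\lambda\in(0,1)$, if $\theta\le1/2$;
\item $O\big(n^{-\frac{1-\theta}{2\theta-1}}\big)$, if $\theta>1/2$.
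\end{itemize}
\end{theorem}

\begin{proof}
The subgradients $(v_n',v_n'')=\cM(\xi_n-\xi_{n+1})$ have norm at most $c\,\varepsilon_n$, which tends to $0$, and $\varphi(y_n)\to E_\infty$. Since $\varphi$ is closed, $E_\infty=\min\varphi=\varphi(W^*,P^*)=F(W^*,P^*)$. With $e_n=E_n-E_\infty$, Proposition \ref{criterion} gives $0\le F(y_n)-E_\infty\le e_n=O(1/n)$ for $n\ge N$.

The points $\mathbf X_n=(z_{n+1},P_{n+1},z_{n+1},-Ty_n,z_{n+1},-Ty_n)$ tend to $\mathbf X^*$, with $\Psi(\mathbf X_n)=F(y_n)$ and $\Psi(\mathbf X^*)=E_\infty$. By \eqref{subgradient} and Lemma \ref{support}, $(0,v_n'',v_n',0,0,0)\in\hat\partial\Psi(\mathbf X_n)$. Hence $(F(y_n)-E_\infty)^\theta\le c\,\varepsilon_n$ for large $n$, and \eqref{energy} gives $e_n^\vartheta\le c\,\varepsilon_n$ with $\vartheta=\max\{\theta,1/2\}$. If some $e_n$ vanishes, the iterates are eventually constant. Otherwise, for large $n$,
\begin{equation*}
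\varepsilon_n\le c\,e_n^{-\vartheta}(e_n-e_{n+1})\le c\,(e_n^{1-\vartheta}-e_{n+1}^{1-\vartheta}),\qquad
e_n^{2\vartheta}\le c\,(e_n-e_{n+1}).
\end{equation*}
By the first estimate and \eqref{small}, the $(n+1)$-th iterate is within $c\,e_n^{1-\vartheta}$ of the limit. For $\vartheta=1/2$, the second estimate makes $e_n$ decay geometrically. For $\vartheta>1/2$, it gives
$e_{n+1}^{1-2\vartheta}-e_n^{1-2\vartheta}\ge(2\vartheta-1)e_n^{-2\vartheta}(e_n-e_{n+1})\ge1/c$,
so $e_n=O(n^{-1/(2\vartheta-1)})$.
\end{proof}

\section{Conclusion}

This paper proves the convergence theorem of \cite{FLN}, including boundedness and finite length, without the KL inequality. The nonconvexity of the group $\ell_0$-norm affects only finitely many iterations, and the remaining ones are governed by a convex function in a fixed Euclidean metric. The argument gives no bound on the index at which the sparsity pattern settles; finding one would make the $O(1/n)$ estimate explicit.

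\section*{Appendix}

\subsection*{Proof of Lemma \ref{contracted}}

The argument is a discrete form of the mean-width method of \cite{MP,DDDL}.

\begin{proof}
Let $\nu$ be the dimension, let $\eta=\frac1{2(\nu+1)}$, and let $\mathcal N$ be a finite $\eta$-net of the closed unit ball. Fix $j$ with $q_{j+1}\ne q_j$, and put $h_i=q_i-q_j$ for $i>j$. For $j<l\le i$, self-contractedness gives $\|h_l-h_i\|\le\|h_i\|$. Hence
\begin{equation*}
\langle h_l,h_i\rangle\ge0,\qquad 0<\|h_{j+1}\|\le2\|h_i\|.
\end{equation*}
By Carath\'eodory's theorem, any point in the convex hull of the unit vectors $h_i/\|h_i\|$ is a convex combination of $\nu+1$ of them, with weights $\lambda_0,\dots,\lambda_\nu$. Its squared norm is thus at least $\sum_k\lambda_k^2\ge2\eta$. The point $\bar w$ of least norm in the closure of this hull therefore satisfies $\langle\bar w,h_i/\|h_i\|\rangle\ge\|\bar w\|^2\ge2\eta$. Choosing $w\in\mathcal N$ within distance $\eta$ of $\bar w$, we get
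\begin{equation*}
\langle w,q_i-q_j\rangle\ge\eta\|h_i\|\ge\frac\eta2\|q_{j+1}-q_j\|\qquad\text{for all }i>j.
\end{equation*}
Each term of $S_j=\sum_{w\in\mathcal N}\inf_{i\ge j}\langle w,q_i\rangle$ is nondecreasing in $j$, so $S_{j+1}-S_j\ge\frac\eta2\|q_{j+1}-q_j\|$ for every $j$. Since $\{S_j\}$ is bounded, summing over $j$ proves the lemma.
\end{proof}

\end{document}
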